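# On the iterate convergence of the Cauchy algorithm under a growth condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a growth condition of order $p$ makes the iterates of steepest descent with exact line searches converge, for a convex function with smoothness of order $r$. Convergence is guaranteed exactly when $p<r$. If the steps tend to zero, finite length is guaranteed exactly when $p<2r-1$, and convergence exactly when $p<3r-2$. For rational $r$ all three thresholds are attained by semi-algebraic functions. For one of these functions the steps tend to zero and the iterates accumulate on a whole circle.

## 1 Introduction

Consider a differentiable convex function $f:\mathbb R^n\to\mathbb R$ that attains its minimum $f^*$ on a set $X^*$. Fix $x^0\notin X^*$ and write $S=\{x \mid f(x)\le f(x^0)\}$.

**Definition 1.** *A Cauchy step from $x$ is a vector $d=-\lambda\nabla f(x)$, where $\lambda$ minimizes $f(x-\lambda\nabla f(x))$ over $\lambda\ge0$.*

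**Algorithm 1.** *Cauchy algorithm*

Data: $x^0$, $k=0$
WHILE $\nabla f(x^k)\neq0$
  $x^{k+1}=x^k+d^k$, with $d^k$ a Cauchy step from $x^k$
  $k=k+1$.

We consider only runs that produce an infinite sequence, and call $\sum_k\|d^k\|$ its length. Two hypotheses will be used.

**(H1) Growth of order $p\ge 1$.** For some $\beta>0$, $f(x)-f^*\ge\beta\, d(x,X^*)^p$ on $S$.

**(H2) Smoothness of order $r>1$.** Writing $r=m+\nu$ with $m$ an integer and $\nu\in(0,1]$, the function $f$ is of class $C^m$ and $D^mf$ is $\nu$-Hölder continuous on $S$.

Thus $r=2$ means a Lipschitz gradient. Gonzaga [10] shows that (H1) gives finite length to every sequence of *strong descent* steps, that is, steps with

$$f(x^k)-f(x^{k+1})\ge\alpha\|\nabla f(x^k)\|\,\|d^k\| \tag{1}$$

for a fixed $\alpha>0$. He points out that Cauchy steps may violate (1), and recalls his example [9] in which they do not converge. We ask whether the growth condition rules out such examples. The answer involves three different thresholds.

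| Property | Guaranteed by (H1) and (H2) if and only if |
|---|---|
| $(x^k)$ converges | $p<r$ |
| $d^k\to0$ implies finite length | $p<2r-1$ |
| $d^k\to0$ implies convergence | $p<3r-2$ |

Sufficiency is proved in Section 2 and necessity in Section 3. For Lipschitz gradients the thresholds are $2$, $3$ and $4$.

**Remark.** The condition $d^k\to0$ is necessary for convergence, and is automatic when the minimizer is unique. The two hypotheses force $p\ge\min\{r,2\}$, so the case $p<r$ arises only for $r>2$.

**Previous results.** With Armijo searches, steepest descent converges on continuously differentiable convex functions that have a minimizer, as shown by Burachik et al. [6] and by Kiwiel and Murty [11]. For exact searches the closest works are Gonzaga's example [9] and the planar examples of Bolte and Pauwels [4], which have any prescribed finite order of smoothness. As far as we know, neither comes with a growth estimate or is shown to be semi-algebraic. We borrow from them the idea of iterates that turn around a square.

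The theory based on Łojasiewicz inequalities [12, 3] gives finite length for analytic and semi-algebraic functions. It needs a condition that controls the step by the decrease of $f$, such as (1) in Absil, Mahony and Andrews [1] or sufficient decrease in Attouch, Bolte and Svaiter [2]. Our examples show that exact minimization along the gradient cannot replace such a condition, even for smooth convex semi-algebraic functions and vanishing steps. Accumulation on a circle was obtained by Ríos-Zertuche [14] for the subgradient method, with a non-smooth and non-convex function.

## 2 Analysis of the Cauchy algorithm

In this section (H1) and (H2) hold, and $(x^k)$ is generated by Algorithm 1.

**Simplification.** We take $f^*=0$ and set

$$g_k=\|\nabla f(x^k)\|,\qquad R_k=(f(x^k)/\beta)^{1/p},\qquad q=\frac{p-1}{r-1}.$$

The three thresholds correspond to $q=1,2,3$. As in [10], progress is measured by the decreasing radii $R_k$. By (H1) and convexity,

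$$d(x^k,X^*)\le R_k,\qquad g_k\ge f(x^k)/R_k=\beta R_k^{p-1}. \tag{2}$$

Let $V$ be the subspace parallel to the affine hull of $X^*$. Split $d^k=d^k_V+d^k_\perp$ along $V$ and $V^\perp$. By (2), $\|d^k_\perp\|\le2R_k$.

We recall that every accumulation point $\bar x$ is a minimizer. Indeed, passing to the limit in $f(x^{k+1})\le f(x^k-\lambda\nabla f(x^k))$ gives $f(\bar x)\le f(\bar x-\lambda\nabla f(\bar x))$ for all $\lambda\ge0$.

### 2.1 Motion orthogonal to the optimal set

The first lemma says that a Cauchy step behaves as a strong descent step up to the length $R_k^q$. Its proof is the usual argument for Landau–Kolmogorov inequalities. It uses Markov's inequality [5]: a polynomial $Q$ of degree at most $m$ satisfies $|Q'(0)|\le(2m^2/h)\max_{[0,h]}|Q|$.

**Lemma 1.** *There is $c_1>0$ such that for all $k$*

$$f(x^k)-f(x^{k+1})\ge c_1g_k\min\{\|d^k\|,R_k^q\}, \tag{3}$$

$$R_k-R_{k+1}\ge (c_1/p)\min\{\|d^k\|,R_k^q\}. \tag{4}$$

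*Proof.* Let $\Delta=f(x^k)-f(x^{k+1})$ and $\varphi(t)=f(x^k+td^k/\|d^k\|)-f(x^k)$. Then $\varphi'(0)=-g_k$, and $-\Delta\le\varphi\le0$ on $[0,\|d^k\|]$. Let $Q$ be the Taylor polynomial of $\varphi$ at $0$ of degree $m$. By (H2), $|\varphi(t)-Q(t)|\le Lt^r$ on this interval, with $L>0$ independent of $k$. For

$$h=\min\big\{\|d^k\|,\ (g_k/(4m^2L))^{1/(r-1)}\big\},$$

Markov's inequality gives

$$g_k\le\frac{2m^2}{h}(\Delta+Lh^r)\le\frac{2m^2\Delta}{h}+\frac{g_k}2 .$$

So $\Delta\ge g_kh/(4m^2)$, and (3) follows from (2). Moreover,

$$\Delta=\beta(R_k^p-R_{k+1}^p)\le p\beta R_k^{p-1}(R_k-R_{k+1})\le p\,g_k(R_k-R_{k+1}),$$

which gives (4). □

**Lemma 2.** *Let $j\in\{1,2\}$. If $q<j+1$, then $\sum_k\|d^k_\perp\|^j<\infty$.*

*Proof.* The number $\|d_\perp^k\|^j$ is bounded both by $(2R_k)^{j-1}\|d^k\|$ and by $2^jR_k^{j-q}R_k^q$. Hence (4) gives a constant $C$ with

$$\|d^k_\perp\|^j\le C\,(R_k^{j-1}+R_k^{j-q})(R_k-R_{k+1}).$$

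Both exponents exceed $-1$. The series $\sum R_k^a(R_k-R_{k+1})$ is at most $R_0^{a+1}$ for $a\ge0$, and at most $\int_0^{R_0}t^a\,dt$ for $-1<a<0$. □

### 2.2 Motion along the optimal set

The next lemma adapts a standard property of quasi-Fejér sequences [7] to the relative interior of $X^*$. It needs neither (H1) nor (H2).

**Lemma 3.** *If $d^k\to0$ and $\sum\|d_\perp^k\|^2<\infty$, then $\sum\|d_V^k\|<\infty$ and $(x^k)$ converges.*

*Proof.* Choose $z$ and $\rho>0$ such that $z+v\in X^*$ for all $v\in V$ with $\|v\|\le\rho$. By convexity, $\langle d^k,x^k-z-v\rangle\le0$ for these $v$. Optimizing over $v$ gives

$$\langle d^k,x^k-z\rangle\le-\rho\|d_V^k\|. \tag{5}$$

For large $k$ we have $\|d^k_V\|\le\rho$, and so

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\rho\|d_V^k\|+\|d_\perp^k\|^2 .$$

Summation shows that $(x^k)$ is bounded and that $\sum\|d^k_V\|<\infty$. The accumulation points lie in $X^*\subset z+V$ and have the same projection onto $V$. They therefore coincide. □

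The following lemma is related to the result of Rebjock and Boumal [13] that the minimizers of a $C^2$ function with quadratic growth form a manifold.

**Lemma 4.** *If $p<r$, then $X^*$ is an affine set and $d_V^k=0$ for all $k$.*

*Proof.* Take $z,\rho$ as above. Suppose that $X^*$ has a relative boundary point $\bar z$, with a unit outer normal $u\in V$. Then $e=\bar z-z$ satisfies $\langle u,e\rangle\ge\rho$, so $d(\bar z+te,X^*)\ge\rho t$ for $t>0$.

The function $t\mapsto f(\bar z+te)$ vanishes on $[-1,0]$, so by (H2) it is $O(t^r)$ as $t\downarrow0$. By (H1) it is at least $\beta\rho^pt^p$ for small $t>0$, which is impossible. Thus $X^*=z+V$. Now (5) holds for every $\rho$, and $d^k_V=0$. □

**Theorem 1.** *Assume (H1) and (H2).*

(i) *If $p<r$, then the steps satisfy (1) for some $\alpha>0$, and $\sum\|d^k\|<\infty$.*

(ii) *If $p<2r-1$ and $d^k\to0$, then $\sum\|d^k\|<\infty$.*

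(iii) *If $p<3r-2$ and $d^k\to0$, then $(x^k)$ converges.*

*In each case the limit is a minimizer.*

*Proof.* In (i), Lemma 4 gives $d^k=d^k_\perp$, so the length is finite by Lemma 2. Also $\|d^k\|\le2R_k\le2R_0^{1-q}R_k^q$, so (3) implies (1).

Part (iii) follows from Lemma 2 with $j=2$ and Lemma 3. In (ii), the same two lemmas give $\sum\|d_V^k\|<\infty$, and Lemma 2 with $j=1$ gives $\sum\|d_\perp^k\|<\infty$. □

## 3 Sharpness of the three thresholds

The examples for $q=2,3$ follow a simple picture. The level set of radius $R$ has almost flat sides, and corners rounded at the scale $R^q$. Each step runs along a whole side and reduces the radius by only about $R^q$. Halving the radius then takes about $R^{1-q}$ steps of length $R$, each of which can drift by $R^2$ along $X^*$.

Fix $r=m+\nu$. We write $C^{m,\nu}$ for the class of $C^m$ functions whose $m$-th derivative is locally $\nu$-Hölder.

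### 3.1 Gluing convex pieces

We use the regularized maximum of [8, Ch. I, §5], with a variable width. Let $\chi$ be an even, piecewise polynomial probability density of class $C^{m+1}$, supported in $[-1/2,1/2]$. For $a\in\mathbb R^N$ and $\rho\ge0$ put

$$M(a,\rho)=\int\max_i(a_i+\rho u_i)\,\chi(u_1)\cdots\chi(u_N)\,du .$$

**(M1)** $M$ is convex, positively homogeneous and nondecreasing in each argument, and $\max a\le M\le\max a+\rho$. Monotonicity in $\rho$ holds because the integral is convex and even in $\rho$.

**(M2)** Entries $a_i<\max a-\rho$ can be deleted without changing $M$. If one entry remains, $M$ equals it.

**(M3)** For $\rho>0$, $M$ is $C^{m+1}$ and $\|D^jM\|\le C\rho^{1-j}$ for $1\le j\le m+1$. Indeed, $M(\cdot,1)$ is a convolution with a $C^{m+1}$ kernel, and by homogeneity it suffices to bound the derivatives at $\rho=1$. Adding a constant to all entries adds it to $M$, so by (M2) we may restrict $a$ to the compact set $[-2,0]^N$.

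**(M4)** $M$ is semi-algebraic. If $X$ is the distribution function of $\chi$, then $M(a,1)=\int t\,\frac{d}{dt}\prod_iX(t-a_i)\,dt$. For each ordering of the breakpoints of the integrand, this is a polynomial in $a$.

The next lemma allows us to work near the optimal set.

**Lemma 5.** *Let $f$ be convex and $C^{m,\nu}$ on an open convex set, with minimum $0$. Suppose that $K=\{f\le b\}$ is compact for some $b>0$. Then some convex $C^{m,\nu}$ function on $\mathbb R^n$ equals $f$ on $\{f\le b/10\}$ and has the same sublevel sets below $b/10$. It can be taken semi-algebraic if $f$ is.*

*Proof.* Approximate $f$ on $K$ by a maximum of finitely many affine functions, and apply $M$ with a small constant width. This gives a convex semi-algebraic $h\in C^{m+1}(\mathbb R^n)$ with $|h-f|\le b/20$ on $K$. Define

$$\tilde f=M\big((f,\,2h-b/2),\,b/4\big)\ \text{ on }K,\qquad \tilde f=2h-b/2\ \text{ elsewhere}.$$

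By (M2), $\tilde f=f$ where $f\le b/10$, and $\tilde f=2h-b/2$ where $f\ge9b/10$. So $\tilde f$ is $C^{m,\nu}$ and locally convex, hence convex. The statement on sublevel sets follows from convexity. □

Now let $q\in\{2,3\}$ and $p=1+q(r-1)$. Write $x=(y,s)$, where $y$ has at least two coordinates and $s$ may be absent. Let $\ell_1,\dots,\ell_N$ be linear forms in $y$ with $\delta(y)=\max_i\ell_i(y)>0$ for $y\ne0$. For $c>0$ and $0<\varepsilon\le1$ set

$$U=\{\|y\|<\varepsilon,\ \|s\|<2c\},\qquad U_i=\{x\in U\mid \ell_i(y)>\delta(y)/2\}.$$

A *piece* is a function $G_i\in C^{m+1}(U_i)$, extended by zero to $U$, such that on $U_i$

$$\nabla^2G_i\succeq0,\qquad \tfrac34\ell_i^p\le G_i\le\tfrac54\ell_i^p,\qquad \|D^jG_i\|=O(\|y\|^{p-j})\quad(1\le j\le m+1). \tag{6}$$

**Lemma 6.** *Let $G_1,\dots,G_N$ be pieces. Let $x^k=(y^k,s^k)$ satisfy $0\neq y^k\to0$ and $\|s^k\|\le c$, and put $d^k=x^{k+1}-x^k$. Suppose there are $\theta>0$ and indices $i(k)$ such that for large $k$:*

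(a) *$G_{i(k)}(x^k)-G_i(x^k)\ge\theta\|y^k\|^{p+q-1}$ for $i\ne i(k)$;*

(b) *$\nabla G_{i(k)}(x^k)$ is a positive multiple of $-d^k$;*

(c) *$d^k\perp d^{k+1}$, and $G_{i(k+1)}$ has a positive second derivative at $x^{k+1}$ along $d^k$.*

*Then a tail of $(x^k)$ is generated by Algorithm 1 for a convex $C^{m,\nu}$ function on $\mathbb R^n$ that satisfies (H1) and (H2), with $S$ compact. Each line search has a unique solution. The function is semi-algebraic if the pieces are and $r$ is rational.*

*Proof.* Let $\rho(y)=\frac\theta2\|y\|^{p+q-1}$ and $F=M((G_1,\dots,G_N),\rho)$. Since $q>1$, we can reduce $\varepsilon$ so that $\rho<\delta^p/8$ for $y\neq0$.

*Convexity.* We have $\max_iG_i\ge\frac34\delta^p$. Near a point of $U\setminus U_i$ with $y\ne0$ we have $G_i<\frac58\delta^p$, because $p>1$. By (M2), near any $x$ with $y\neq0$ only the pieces with $x\in U_i$ matter. So $F$ is $C^{m+1}$ and, by (M1), locally convex on $\{y\ne0\}$.

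Also, $F$ lies between two positive multiples of $\|y\|^p$, so it is continuous. Every segment in $U$ is a limit of segments avoiding $\{y=0\}$. Hence $F$ is convex on $U$.

*Smoothness.* By the chain rule, each term of $D^jF$ contains a derivative of $M$ of some order $l\in\{1,\dots,j\}$, and $l$ derivatives of the functions $G_i,\rho$ of total order $j$. By (M3) and (6), such a term is

$$O(\rho^{1-l}\|y\|^{lp-j})=O(\|y\|^{p-j-(l-1)(q-1)}).$$

The worst case is $l=j$, which gives

$$\|D^jF\|\le C\|y\|^{q(r-j)},\qquad 1\le j\le m+1,\quad y\ne0. \tag{7}$$

Thus $D^jF=o(\|y\|)$ for $0\le j<m$ and $D^mF=o(1)$ as $y\to0$. By induction on $j$, $F$ is $C^m$, with all derivatives zero on $\{y=0\}$.

Take $x,x'\in U$ with $\|y\|\ge\|y'\|$. If $\|x-x'\|\ge\|y\|^q/2$, then (7) with $j=m$ gives

$$\|D^mF(x)-D^mF(x')\|\le2C\|y\|^{q\nu}\le4C\|x-x'\|^\nu.$$

Otherwise the $y$-component has norm at least $\|y\|/2$ along $[x,x']$. Then (7) with $j=m+1$ bounds the same difference by

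$$C'\|y\|^{q(\nu-1)}\|x-x'\|\le C'\|x-x'\|^\nu.$$

*The iterates.* Let $f=F+(\|s\|-c)_+^p$. This function is convex and $C^{m,\nu}$. Its optimal set is $X^*=\{0\}\times\{\|s\|\le c\}$, and $f\ge\beta\, d(\cdot,X^*)^p$ on $U$ for some $\beta>0$. Its low sublevel sets are therefore compact, and we extend it by Lemma 5.

For large $k$, (a) and (M2) give $F=G_{i(k)}$ near $x^k$. By (b), $d^k$ is then a positive multiple of $-\nabla f(x^k)$. By (b) and (c), the convex function $\tau\mapsto f(x^k+\tau d^k)$ is stationary at $\tau=1$ and strictly convex nearby. So $d^k$ is the only Cauchy step from $x^k$. □

Our pieces will have the following form.

**Lemma 7.** *In linear coordinates $(t,w',z)$ with $t>0$, where $z$ may be absent, let $w=(w',z/t)$ and $G=t^pE(t,w)$, with $E$ of class $C^2$. Suppose that at some point $E_{ww}\succeq\lambda I$, with $\lambda>0$, and that*

$$|E-1|,\quad\|E_w\|,\quad|tE_t|,\quad|t^2E_{tt}|,\quad\|tE_{tw}\| \tag{8}$$

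*are at most $\epsilon_0$. If $\epsilon_0$ is small enough in terms of $p$ and $\lambda$, then $\nabla^2G$ is positive definite at that point.*

*Proof.* Move along a line through the point, and set $h_0=\dot t/t$ and $h=\dot w$. Then $(h_0,h)\ne0$. The component $\zeta=z/t$ satisfies $\ddot\zeta=-2h_0\dot\zeta$, so $\|\ddot w\|\le2|h_0|\|h\|$. Differentiation gives

$$t^{-p}\ddot G=p(p-1)Eh_0^2+2ph_0(tE_th_0+E_wh)+t^2E_{tt}h_0^2+2th_0E_{tw}h+h^TE_{ww}h+E_w\ddot w .$$

This is at least $p(p-1)h_0^2+\lambda\|h\|^2-C_p\epsilon_0(h_0^2+\|h\|^2)$, with $C_p$ depending only on $p$. □

In each application, $t=\ell_i(y)$ is comparable to $\|y\|$ on $U_i$ and $w$ is bounded. Also, $E$ is a quadratic polynomial in $w$ whose coefficients $a(t)$ have $t^ja^{(j)}(t)$ bounded for every $j$. The derivative bounds in (6) follow, so only the hypotheses of Lemma 7 have to be checked.

### 3.2 Iterates around a square

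Here $p=r$. Let $J(y_1,y_2)=(-y_2,y_1)$, and define on $(-2,2)^2$

$$f(y)=\sum_{j=0}^3h(J^jy),\qquad h(y)=\frac{(y_1-1)_+^r}{(2+y_2)^{r-1}} .$$

The function $h$ is convex, being the perspective of $t\mapsto t_+^r$ composed with an affine map. So $f$ is convex, $C^{m,\nu}$ and invariant under $J$. It has $X^*=[-1,1]^2$ and growth of order $r$. Extend it by Lemma 5.

On a line $y_1=1+a$ with $0<a<1$, the formula for $f$ is

$$\frac{a^r}{(2+y_2)^{r-1}}+\frac{(-y_2-1)_+^r}{(3+a)^{r-1}}+\frac{(y_2-1)_+^r}{(1-a)^{r-1}} .$$

This is strictly convex in $y_2$, with negative derivative for $y_2\le1$. If the line meets a sublevel set preserved by the extension, it therefore contains a unique minimizer $(1+a,1+a')$, and $a'>0$.

Take such a minimizer as $x^0$. The gradient there is horizontal and nonzero, so the next search is on the line $y_2=1+a'$. This is the image under $J$ of a line of the same type. By induction, the iterates visit the four components of $\{|y_1|>1,\ |y_2|>1\}$ cyclically. Their accumulation points lie in $X^*$, so they are the four corners.

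### 3.3 Iterates around shrinking squares

For $q\in\{2,3\}$ let $T(t)=t-t^q$ and $\hat t=T(T(t))$. Choose $t_0\in(0,1)$ and set $t_{k+1}=T(t_k)$. Then $t_k\downarrow0$, so $\prod(1-t_k^{q-1})=0$ and

$$\sum_k t_k^{q-1}=\infty. \tag{9}$$

Since $t_{k+1}^p\le t_k^p(1-t_k^{q-1})$ and $t_k^2\le t_k^{q-1}$, we also have

$$t_k^p-t_{k+1}^p(1+t_k^2/2)\ge t_k^{p+q-1}/2. \tag{10}$$

Gradients will be identified as follows. Let $P(t)$ be a curve parametrized by the coordinate $t$, with $G(P(t))=t^p$, and let $\langle v,P'(t)\rangle>0$. To prove

$$\nabla G(P(t))=\mu t^{p-2}v,\qquad\text{where }\ \mu=\frac{pt}{\langle v,P'(t)\rangle}, \tag{11}$$

it suffices to check the coordinates other than $t$. Indeed, both sides have inner product $pt^{p-1}$ with $P'(t)$.

**The path along $X^*$.** Let $y\in\mathbb R^2$. For $q=2$ there is no variable $s$, and all terms involving $s$ or $\sigma$ below are omitted.

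For $q=3$, let $\Gamma\subset\mathbb R^{n-2}$ be nonempty, compact and connected. Algorithm 1 commutes with homotheties, so we may assume $\Gamma\subset\{\|s\|\le c\}$, for a small $c$ depending only on $p$. Since $\Gamma$ is compact and connected, it contains a sequence $(z_i)_{i\ge0}$ with $z_{i+1}-z_i\to0$ and every tail dense in $\Gamma$.

Take a smooth $\psi:[0,1]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. Define

$$\gamma(u)=z_i+\psi(u-i)(z_{i+1}-z_i)\quad(i\le u\le i+1),\qquad \sigma(t)=\gamma(-\log t).$$

Then $\|\sigma\|\le c$, and $t^j\sigma^{(j)}(t)\to0$ as $t\downarrow0$ for each $j\ge1$. Put

$$e(t)=\frac{\sigma(t)-\sigma(\hat t)}{t^2}=\frac{t-\hat t}{t^2}\int_0^1\sigma'\big(t-a(t-\hat t)\big)\,da .$$

As $t-\hat t$ is a polynomial divisible by $t^3$, we get $t^je^{(j)}(t)\to0$ for each $j\ge0$. This is where $q=3$ is needed.

Take $P(t)=(t,T(t),\sigma(t))$ and $v=(t+\hat t,\,0,\,t^2e(t))$. The factor in (11) is

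$$\mu(t)=\frac{p}{1+\hat t/t+t\langle e(t),\sigma'(t)\rangle}.$$

It tends to $p/2$, and $t^j\mu^{(j)}\to0$ for $j\ge1$.

**The pieces.** The linear forms are $\pm y_1,\pm y_2$. To $y_1$ and $y_2$ we assign

$$A=t^p\Big[1+\tfrac18(y_2-T(t))^2+\|s-\sigma(t)\|^2+\mu(t)\langle e(t),s-\sigma(t)\rangle\Big],\qquad t=y_1,$$

$$B=t^p\Big[1+\tfrac18(y_1+T(t))^2\Big],\qquad t=y_2 .$$

The other two pieces are obtained by the symmetry $y\mapsto-y$.

Apply Lemma 7 with $w=(y_2,s)$ for $A$ and $w=y_1$ for $B$. We have $E_{ww}\succeq I/4$, and the quantities (8) are $O(c)+o(1)$ as $\varepsilon\to0$. Choosing first $c$ and then $\varepsilon$ small, we obtain (6). Moreover, the Hessian of $A$ is positive definite, and so is that of $B$ with respect to $y$.

**The sequence.** Set

$$x^{2j}=\big((-1)^j(t_{2j},\,t_{2j+1}),\ \sigma(t_{2j})\big),\qquad x^{2j+1}=\big((-1)^j(-t_{2j+2},\,t_{2j+1}),\ \sigma(t_{2j+2})\big).$$

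By symmetry it suffices to check the conditions of Lemma 6 for even $j$. We select $A$ at $x^{2j}$ and $B$ at $x^{2j+1}$.

At $x^k$ the selected piece equals $t_k^p$. The only other nonzero piece equals $t_{k+1}^p[1+(t_k+t_{k+2})^2/8]$. So (a) follows from (10).

For $t=t_{2j}$ we have $x^{2j}=P(t)$ and $-d^{2j}=v$. At this point $\partial A/\partial y_2=0$ and $\nabla_sA=t^p\mu e$, so (11) holds. For $t=t_{2j+1}$ we have $\nabla B(x^{2j+1})=(0,pt^{p-1},0)$ and $-d^{2j+1}=(0,t+\hat t,0)$. This proves (b).

Odd steps change only $y_2$, even steps leave $y_2$ fixed, and every step changes $y$. This proves (c).

For $q=2$ the resulting function has the unique minimizer $0$. Here $\|d^k\|=t_k+t_{k+2}$, which is not summable by (9).

For $q=3$ the numbers $-\log t_{2j}$ tend to infinity with increments tending to zero, and $\gamma$ is Lipschitz. Hence $d^k\to0$, and the set of accumulation points is $\{0\}\times\Gamma$.

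### 3.4 A semi-algebraic function with a circle of accumulation points

In the last example the oscillation was written into $f$ through $\sigma$, which a semi-algebraic function does not allow. We now make the algorithm produce it.

Let $q=3$, $y=(\xi,\eta,z)\in\mathbb C^3$ and $s\in\mathbb C$, with the real inner product. Write $\xi=\xi_1+i\xi_2$ and $\eta=\eta_1+i\eta_2$. Let $\omega=e^{2\pi i/3}$ and $u=1+i/\sqrt3$. The real parts of $u,\omega u,\omega^2u$ are $1,-1,0$, and

$$tu-\hat t\omega u=t+\hat t+i(t-\hat t)/\sqrt3,\qquad |tu-\hat t\omega u|\le2t. \tag{12}$$

**The sequence.** Define

$$\kappa(t)=\frac{1+\bar\omega t\hat t}{|1+\omega t\hat t|}=1-i\frac{\sqrt3}2t^2+O(t^4),\qquad s_0=c,\quad s_{j+1}=\kappa(t_{2j})s_j,$$

$$x^{2j}=\big(\omega^j(t_{2j}u,\ t_{2j+1}u,\ t_{2j}s_j),\ s_j\big),$$

$$x^{2j+1}=\big(\omega^j(\omega t_{2j+2}u,\ t_{2j+1}u,\ \omega t_{2j+2}s_{j+1}),\ s_{j+1}\big).$$

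The points $s_j$ turn around the circle $|s|=c$ in a fixed direction. The angles tend to zero, and their sum is infinite by (9) and the monotonicity of $(t_k)$. So $d^k\to0$, and $(x^k)$ accumulates on the whole circle $\{y=0,\ |s|=c\}$.

**The pieces.** Put

$$e_0=\frac{t-\hat t}{\sqrt3\,t^2},\qquad e_1=1-\frac{\omega\kappa\hat t}{t},\qquad e_2=\frac{1-\kappa}{t^2}.$$

These functions of $t$ are semi-algebraic and analytic at $0$, where their values are $0$, $1-\omega$ and $i\sqrt3/2$. The choice of $\kappa$ makes $e_1+e_2$ real, since

$$t^2(e_1+e_2)=1+t^2-\kappa(1+\omega t\hat t)=1+t^2-|1+\omega t\hat t|.$$

We can therefore define the real quadratic function

$$H_t(\zeta,s)=\tfrac12(e_1+e_2)(|\zeta|^2-c^2)+\langle e_2\zeta,s-\zeta\rangle+\tfrac12|s-\zeta|^2 .$$

At points with $\zeta=s$ and $|s|=c$ it satisfies

$$H_t=0,\qquad\nabla_\zeta H_t=e_1s,\qquad\nabla_sH_t=e_2s. \tag{13}$$

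At $t=0$ its quadratic part is at least $\frac34|\zeta|^2-\frac{\sqrt3}2|\zeta||s-\zeta|+\frac12|s-\zeta|^2$, and so is positive definite.

For $|s|=c$ take

$$P(t)=(tu,\ T(t)u,\ ts,\ s),\qquad v=(t+\hat t+it^2e_0,\ 0,\ te_1s,\ t^2e_2s).$$

The factor in (11) does not depend on the argument of $s$. It equals

$$\mu(t)=\frac{pt}{t+\hat t+(t-\hat t)/3+c^2t\,\mathrm{Re}\,e_1},$$

and is analytic at $0$, with $\mu(0)=p/(2+3c^2/2)$. Let $\mu_0$ be the same expression with $c=0$. To the forms $\xi_1$ and $\eta_1$ we assign

$$A=t^p\Big[1+\mu H_t(z/t,s)+\mu e_0\big(\xi_2-\tfrac t{\sqrt3}\big)+\tfrac18\big(\xi_2-\tfrac t{\sqrt3}\big)^2+\tfrac18|\eta-T(t)u|^2\Big],\qquad t=\xi_1,$$

$$B=t^p\Big[1+\mu_0e_0\big(\eta_2-\tfrac t{\sqrt3}\big)+\tfrac18\big(\eta_2-\tfrac t{\sqrt3}\big)^2+\tfrac18|\xi-\omega T(t)u|^2\Big],\qquad t=\eta_1 .$$

The symmetry $y\mapsto\omega y$ gives four more forms and pieces. We also include the four forms $\pm\mathrm{Re}\,z/(4c)$ and $\pm\mathrm{Im}\,z/(4c)$, with pieces $G_i=\ell_i^p$. Then $\delta(y)>0$ for $y\ne0$, and $|z/t|<12c$ on the domain of $A$.

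Apply Lemma 7 with $w=(\xi_2,\eta,s,z/t)$ for $A$ and $w=(\eta_2,\xi)$ for $B$. For $c\le1$ and small $t$, $E_{ww}$ is positive definite uniformly in $c$. The quantities (8) are $O(c)+o(1)$ as $\varepsilon\to0$. So (6) holds for small $c$ and $\varepsilon$. The Hessian of $A$ is positive definite, and so is that of $B$ with respect to $(\xi,\eta)$.

**The conditions of Lemma 6.** By symmetry we may assume $\omega^j=1$. We select $A$ at $x^{2j}$ and $B$ at $x^{2j+1}$.

By (13), the selected piece equals $t_k^p$ at $x^k$. One other form takes the value $t_{k+1}$, and by (12) and (13) its piece equals

$$t_{k+1}^p\big[1+|t_ku-t_{k+2}\omega u|^2/8\big]\le t_{k+1}^p(1+t_k^2/2).$$

All remaining forms are at most $t_k/4$, so their pieces vanish. Thus (a) follows from (10).

For $t=t_{2j}$ and $s=s_j$ we have $x^{2j}=P(t)$ and $-d^{2j}=v$. By (13), the derivatives of $A$ at this point with respect to $\xi_2,\eta,z,s$ are

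$$t^p\mu e_0,\qquad 0,\qquad t^{p-1}\mu e_1s,\qquad t^p\mu e_2s .$$

These are the corresponding coordinates of $\mu t^{p-2}v$, so (11) holds.

The piece $B$ depends only on $(\xi,\eta)$. The same argument, with the curve $(\omega T(t)u,\,tu)$ and the vector $(0,\,t+\hat t+it^2e_0)$, gives $\nabla B(x^{2j+1})=-\mu_0t^{p-2}d^{2j+1}$ for $t=t_{2j+1}$. This proves (b).

Finally, odd steps change only $\eta$, while even steps change $\xi$ and leave $\eta$ fixed. This proves (c). All pieces are semi-algebraic when $r$ is rational.

The constructions of this section establish the following result.

**Theorem 2.** *Let $r>1$. In each case below there are a convex $C^{m,\nu}$ function on $\mathbb R^n$ and a starting point such that $S$ is compact, (H1) and (H2) hold, every line search of Algorithm 1 has a unique solution, and the iterates behave as stated.*

(i) *$p=r$, $n=2$: there are four accumulation points.*

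(ii) *$p=2r-1$, $n=2$: the iterates converge to the unique minimizer, with infinite length.*

(iii) *$p=3r-2$, $n\ge3$: $d^k\to0$, and the set of accumulation points is $\{0\}\times\Gamma$, for any prescribed nonempty compact connected $\Gamma\subset\mathbb R^{n-2}$.*

(iv) *$p=3r-2$, $n=8$: $d^k\to0$, and the set of accumulation points is a circle.*

*For rational $r$, the functions in (i), (ii) and (iv) are semi-algebraic.*

On a compact $S$, growth of order $p$ implies growth of every larger order. Theorems 1 and 2 therefore give the table in the introduction.

## 4 Applications

• **Analytic functions.** Let $f$ be convex and real analytic on $\mathbb R^n$, with a minimizer. A line meeting $X^*$ twice lies in $X^*$, so $X^*$ is affine, and by (5) the iterates stay in $x^0+V^\perp$. On that set $f$ has a unique minimizer and compact sublevel sets. There (H1) holds for some $p$ by Łojasiewicz's inequality [12], and (H2) holds for every $r$. By Theorem 1(i), the iterates have finite length. Theorem 2 shows that this fails for semi-algebraic convex functions of any finite order of smoothness.

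• **Quasi-Newton directions with exact searches.** Suppose that the search directions only satisfy $-\langle\nabla f(x^k),d^k\rangle\ge\gamma g_k\|d^k\|$ for some $\gamma>0$. The proof of Lemma 1 applies with $|\varphi'(0)|\ge\gamma g_k$, and Lemma 2 follows. If the minimizer is unique, then $d^k=d^k_\perp$, so the length is finite whenever $p<2r-1$. This range is exact by Theorem 2(ii).

• **Alternating minimization.** In Theorem 2(i) and (ii) the searches alternate between the two coordinate directions. So the Gauss–Seidel method can also cycle, or converge with infinite length, on semi-algebraic convex functions of two variables with any finite order of smoothness.

• **Problems in the plane.** The restriction $n\ge3$ in Theorem 2(iii) is necessary: if $n=2$, $S$ is bounded and $d^k\to0$, then the iterates converge. This is clear when $X^*$ is a point, and follows from Lemma 3 when $X^*$ has interior.

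Let $X^*$ be a segment. Consecutive steps are orthogonal, so they use only two directions. Hence there is $\gamma>0$ such that $d_V^k\ne0$ implies $\|d_V^k\|\ge\gamma\|d^k\|$. If the iterates did not converge, their projections $z^k$ onto the line of $X^*$ would cross some nondegenerate closed segment $I$ in the relative interior of $X^*$ infinitely often. For infinitely many $k$ we would then have $z^k\in I$ and $d^k_V\ne0$. Inequality (5), with $z=z^k$ and $\rho$ depending only on $I$, would give $\rho\gamma\le d(x^k,X^*)$. This is impossible, since $d(x^k,X^*)\to0$.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[2] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. *Mathematical Programming*, 137:91–129, 2013.

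[3] J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization*, 17(4):1205–1223, 2007.

[4] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022. arXiv:2001.07999.

[5] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[6] R. Burachik, L. M. Graña Drummond, A. N. Iusem, and B. F. Svaiter. Full convergence of the steepest descent method with inexact line searches. *Optimization*, 32:137–146, 1995.

[7] P. L. Combettes. Quasi-Fejérian analysis of some optimization algorithms. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pages 115–152. Elsevier, 2001.

[8] J.-P. Demailly. *Complex Analytic and Differential Geometry*. Online book, 2012.

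[9] C. C. Gonzaga. Two facts on the convergence of the Cauchy algorithm. *Journal of Optimization Theory and Applications*, 107(3):591–600, 2000.

[10] C. C. Gonzaga. On the iterate convergence of descent methods for convex optimization. Preprint, Optimization Online, 2014.

[11] K. C. Kiwiel and K. G. Murty. Convergence of the steepest descent method for minimizing quasiconvex functions. *Journal of Optimization Theory and Applications*, 89:221–226, 1996.

[12] S. Łojasiewicz. Sur la géométrie semi- et sous-analytique. *Annales de l'Institut Fourier*, 43:1575–1595, 1993.

[13] Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.

[14] R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. *Mathematics of Operations Research*, 2022. arXiv:2007.11699.
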